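# Collaborative Multi-agent Linear Bandits without Optimism: How Much Consensus Can Greedy Agents Afford?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the collaborative linear bandit of Moradipari, Ghavamzadeh and Alizadeh, $N$ agents play the action proposed by a random agent and average their private rewards by gossip. We ask whether the agents can act greedily, so that all exploration comes from the disagreement that gossip has not removed. For a mixing matrix $P$ whose rows have comparable norms, the answer is decided by $\rho\asymp\operatorname{tr}(P^2)$. If $\rho$ exceeds the dimension $d$ by a logarithmic factor, the regret is $\tilde O(d\sqrt{\rho T/N}+d)$ plus a term for the remaining heterogeneity, and the leading rate is tight. If $\rho$ is below $d$ by a logarithmic factor, then for every mixing matrix there is an instance with a fixed action set on which even identical agents abandon the best action forever. On every connected graph with $\tilde\Omega(d)$ arbitrarily heterogeneous agents, a modified accelerated consensus step gives greedy agents regret $\tilde O(d^{3/2}\sqrt{T/N}+d)$.

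## I. Introduction

In a collaborative linear bandit [1], a network takes one common action per round, and each agent receives its own noisy linear reward. The goal is to maximize the average reward. The algorithm of [1], MA-LinUCB, runs gossip until the agents nearly agree, and then lets a random agent choose an optimistic action. Disagreement enters its analysis only as an error.

A random choice among agents who disagree is also a way to explore. Consider a retail chain whose branches carry the same product line, compare sales with nearby branches, and take turns choosing the next line. A branch that had lucky sales with a neglected product will bring it back. If the branches compare figures thoroughly, all of them may write that product off together. This suggests our question: *can the random proposer replace optimism, and if so, how much gossip is too much?*

Our contributions are as follows. We identify a parameter $\rho$ of the mixing matrix that counts the independent opinions left after gossip, and we show that greedy learning has a threshold at $\rho\approx d$. Above the threshold we determine the regret up to logarithmic factors. Below it we prove permanent failure. The Frobenius norm of the consensus error thus supplies exploration, while its operator norm sets the cost of heterogeneity. Plain gossip on a cycle cannot keep the first large and the second small. We give schemes that do so on every connected graph. They need one linear maximization per decision, with no confidence sets and no injected noise.

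### A. Related work

**Multi-agent Bandits.** The common-action model appears in [2] for finitely many arms and in [1] for linear rewards. Accelerated gossip is used for bandits in [3], and [4] is a recent treatment of the adversarial case. The guarantees in these works improve with better mixing. We know of no analysis of greedy proposals in this model.

**Greedy Learning.** Greedy agents who share one history can fail [5], although diverse contexts can rescue them [6]. The idea that sparse communication protects a group from premature agreement is due to Bala and Goyal [7] and Zollman [8]. In their models each agent picks its own arm from a finite set.

**Ensemble and Thompson Sampling.** The closest analyses concern ensemble sampling [9], in which one learner trains several models on artificially perturbed rewards and follows a random one. Janz, Litvak and Szepesvári [10] showed that $O(d\log T)$ models suffice. Janz, Akhavan and Szepesvári [11] obtained regret $\tilde O(d^{3/2}\sqrt T)$ with Gaussian perturbations, and linear regret with at most $d/2$ models. Hwang and Oh [12] study smaller ensembles. We claim nothing new about ensemble sizes for independent perturbations.

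Our agents form an ensemble whose perturbations are the reward noise itself, correlated through $P$. The upper bounds of [10], [11] use independence across models, and their lower bound counts models. Neither covers a large network whose opinions are correlated but of full rank. We borrow the covering argument of [10] and the principle that a constant fraction of optimistic models controls regret [13].

Hamidi and Bayati [14] showed that selection bias can defeat uninflated Thompson sampling for an exponentially long time. Their examples use changing action sets or a misspecified prior mean. Our main lower bound also exploits selection bias, but it uses a fixed action set and no prior.

**Notation.** We write $\operatorname{av}_i$ for the average over agents, $\operatorname{rms}(v)=(\operatorname{av}_iv_i^2)^{1/2}$, $y_+=\max\{y,0\}$, $\|x\|_V^2=x^\top Vx$ and $J=\mathbf 1\mathbf 1^\top/N$. Standard basis vectors are $e_l$, and $\|\cdot\|$ is the Euclidean or operator norm. Positive constants $c,C$ may change from line to line. They depend only on the ratio $\kappa$ defined below, and they are absolute in Theorem IV.3.

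## II. Problem Setting

**Local and Global Rewards.** The action set $\mathcal D$ is compact and spans $\mathbb R^d$. In round $t$, a uniformly random agent $a(t)$, independent of the past, chooses $x_t\in\mathcal D$. Agent $i$ then observes
$$r_t^i=\langle x_t,\theta^i\rangle+\xi_t^i .$$
Let $\mu=\operatorname{av}_i\theta^i$, and let $x_\star$ maximize $\langle x,\mu\rangle$ over $\mathcal D$. Define
$$\Delta(x)=\langle x_\star-x,\mu\rangle,\qquad \operatorname{Reg}(T)=\sum_{t=1}^T\Delta(x_t).$$
We measure heterogeneity by $H=\max_{x\in\mathcal D}\|x\|\cdot(\operatorname{av}_i\|\theta^i-\mu\|^2)^{1/2}$.

A round consists of one decision and the gossip that follows it. Unlike [1], we do not charge gossip steps separately. If each of $q$ gossip steps takes a time unit during which the action is kept, the $\sqrt T$ terms in our upper bounds gain a factor $\sqrt{q+1}$, and the logarithmic terms a factor $q+1$.

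**Network Structure.** The graph has a symmetric doubly stochastic matrix $W$ whose second largest absolute eigenvalue is $|\lambda_2|<1$. In $q$ gossip steps the agents can apply any polynomial in $W$ of degree $q$. A *mixing matrix* is a symmetric matrix $P$ with $P\mathbf 1=\mathbf 1$ and $\|P\|\le1$. Writing $P_i$ for its rows, set
$$\rho=N\max_i\|P_i\|^2,\qquad \chi=\frac{\max_i\|P_i\|}{\min_i\|P_i\|},\qquad \lambda=\|P-J\| .$$
Then $1\le\operatorname{tr}(P^2)\le\rho\le\min\{N,\chi^2\operatorname{tr}(P^2)\}$. If the agents average within disjoint groups of equal size, $\rho$ is the number of groups.

We call $P$ *transitive* if it is invariant under a transitive group of permutations of the agents. In that case $\chi=1$ and $\rho=\operatorname{tr}(P^2)=1+\|P-J\|_F^2$.

Let $\mathcal G_t$ be generated by $a(t)$ and everything before round $t$.

**Assumption 1.** Given $\mathcal G_t$, the law of $\xi_t\in\mathbb R^N$ depends only on $x_t$. It has mean zero and covariance at least $\sigma^2I\succ0$. For every convex 1-Lipschitz $f$, the centered variable $f(\xi_t)-\mathbb E[f(\xi_t)\mid\mathcal G_t]$ is conditionally $R$-sub-Gaussian.

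**Assumption 2.** $|\langle x,\mu\rangle|\le1$ for all $x\in\mathcal D$.

Assumption 1 holds for $\mathcal N(0,\sigma^2I)$ with $R=\sigma$. By Talagrand's inequality [15], it also holds for independent bounded coordinates with variances bounded below. We put $\kappa=\chi R/\sigma\ge1$.

## III. Algorithm Description

The network first plays a fixed basis $x_{1-d},\dots,x_0\in\mathcal D$, called the *pilot*, at a cost of at most $2d$. Sums over $s\le t$ include the pilot. Let
$$V_t=\sum_{s\le t}x_sx_s^\top,\qquad\|x\|_t=\|x\|_{V_t^{-1}},\qquad\Lambda=\max_{x\in\mathcal D}\|x\|_0\ge1 .$$
A barycentric spanner [16] gives $\Lambda\le\sqrt d$. We allow any pilot, since only $\log\Lambda$ enters our upper bounds.

> **Algorithm 1: MA-Greedy with mixing matrix $P$**
>
> Play the pilot and compute $y_s=Pr_s$ for $s\le0$. For $t=1,\dots,T$:
>
> 1. Each agent forms $\hat\mu^i_{t-1}=V_{t-1}^{-1}\sum_{s\le t-1}x_sy_s^i$.
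> 2. *Decision phase.* The network plays $x_t\in\arg\max_{x\in\mathcal D}\langle x,\hat\mu_{t-1}^{a(t)}\rangle$, with a fixed measurable rule for ties.
> 3. *Communication phase.* The agents gossip their rewards, and agent $i$ keeps $y_t^i=(Pr_t)_i$.

In Section V we build $P$ from the accelerated consensus procedure used in [1].

**Lemma III.1 ([3]).** For $\varepsilon\in(0,1)$ and any positive integer $q\ge\log(2/\varepsilon)/\sqrt{2\log(1/|\lambda_2|)}$, there is a polynomial $W_q$ in $W$ of degree at most $q$ with $W_q\mathbf 1=\mathbf 1$ and $\|W_q-J\|\le\varepsilon$.

Define $\nu=R\sqrt{\rho/N}$, $\eta_t=P\xi_t/\nu$ and $\bar\theta^i=\sum_jP_{ij}\theta^j$. Then
$$\hat\mu_t^i=\bar\theta^i+\phi_t^i,\qquad \phi_t^i=\nu V_t^{-1}\sum_{s\le t}x_s\eta_s^i. \tag{1}$$
The heterogeneity left after mixing is $B=\operatorname{rms}(b)\le\lambda H$, where $b_i=\max_{x\in\mathcal D}|\langle x,\bar\theta^i-\mu\rangle|$.

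Assumption 1 and $\|P\|\le1$ give two properties, conditionally on $\mathcal G_t$.

- **(N1)** Each $\eta_t^i$ is centered and 1-sub-Gaussian, with variance at least $\kappa^{-2}$.
- **(N2)** If $f$ is convex and 1-Lipschitz for the norm $\operatorname{rms}$, then $f(\eta_t)$ is $\rho^{-1/2}$-sub-Gaussian about its mean.

## IV. Regret Analysis

Without confidence regions, we need the estimates themselves to spread in every direction. Let $c_0=1/(96000\kappa^5)$. We call time $t$ *dispersed* if, for all $x\in\mathbb R^d$,
$$\operatorname{av}_i\langle x,\phi_t^i\rangle_+\ge c_0\nu\|x\|_t,\qquad \operatorname{av}_i\langle x,\phi_t^i\rangle^2\le9\nu^2\|x\|_t^2. \tag{2}$$
For $\delta\in(0,1)$, put
$$Q=2N\Lambda\Big(1+\frac{B\sqrt T}{\nu}\Big)\log(3T),\qquad m=d\log Q+\log\frac1\delta,\qquad \ell=d\log(2\Lambda T)+\log\frac1\delta .$$

**Theorem IV.1.** Let Assumptions 1 and 2 hold, and let $\rho\ge Cm$. There are deterministic matrices $\Gamma_k\succ0$ such that, with probability at least $1-\delta/2$, every $t\in\{0,\dots,T\}$ is dispersed and satisfies
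$$Q^{-C}\Gamma_k\preceq V_t\preceq Q^{C}\Gamma_k,\qquad k=\lfloor\log_2(t+1)\rfloor. \tag{3}$$

**Theorem IV.2 (above the threshold).** Under the same conditions, with probability at least $1-\delta$,
$$\operatorname{Reg}(T)\le C\left(R\sqrt{\frac{\rho\,d\,m\,T}{N}}+BT+\ell\right).$$

The next theorem applies to every mixing matrix, with no condition on $\chi$.

**Theorem IV.3 (below the threshold).** Let the noise be $\mathcal N(0,\sigma^2I)$ and $R=\sigma$. Each of the following holds on some instance that has identical agents, has a fixed action set in $\mathbb R^d$, and satisfies Assumption 2.

(a) If $d\ge C\rho\log(2N)$ and $\nu\le d^{-3}$, then with probability at least $0.9$,
$$\operatorname{Reg}(T)\ge\frac{T}{2000\rho}\qquad\text{for all }T .$$
The pilot of this instance has $\Lambda\le Cd^5/\nu$.

(b) If $T\ge4$ and $\nu\le1$, then $\operatorname{Reg}(T)\ge\nu T^{3/4}/2$ with probability at least $c\min\{1,(2N)^{-C\rho}\log T\}$.

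**Theorem IV.4 (both main terms are needed).**

(a) Let Assumption 1 hold, $d\ge2$, $T\ge\max\{d,\nu^2d^2\}$ and $\rho\ge Cd\log(2N\log 3T)$. On some instance with identical agents, $\mathbb E\operatorname{Reg}(T)\ge cRd\sqrt{\rho T/N}$.

(b) Let $P$ be transitive, let the noise be $\mathcal N(0,\sigma^2I)$, and let $H\le1$. On some one-dimensional instance with heterogeneity at most $H$, $\mathbb E\operatorname{Reg}(T)\ge c\lambda HT$.

**Remark IV.1.** Take identical agents, Gaussian noise, bounded $\chi$, constant $\delta$ and $T\le e^N$. Let $\nu\le d^{-3}$, and allow $\Lambda$ and $1/\nu$ to be polynomial in $N$. Then greedy learning succeeds when $\rho\ge Cd\log N$ and can fail when $\rho\le cd/\log N$. Theorem IV.3(b) shows that some dependence on $\log\log T$ and $\log(1/\delta)$ is also unavoidable.

**Remark IV.2.** Above the threshold, more gossip reduces the leading term in proportion to $\sqrt\rho$. The best rate in this range is $\tilde\Theta(Rd^{3/2}\sqrt{T/N})$, a factor $\sqrt d$ above the rate stated in [1] for optimism.

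We first show that (2) holds whenever $V_t$ is comparable to a deterministic matrix. We then show that, while (2) holds, greedy play keeps $V_t$ comparable to such a matrix. An induction combines the two facts.

### A. Correlated opinions stay dispersed

**Lemma IV.5.** Let $\alpha_t$ be $\mathcal G_t$-measurable scalars. Put $M_t=\sum_{s\le t}\alpha_s\eta_s$ and $A_t=\sum_{s\le t}\alpha_s^2$, and fix $A>0$. With probability at least $1-2e^{-c\rho}$, every $t$ with $A/2\le A_t\le A$ satisfies
$$\operatorname{av}_i(M_t^i)_+\ge2c_0\sqrt{A_t},\qquad\operatorname{rms}(M_t)\le\sqrt{6A_t}.$$

*Proof.* Rescale so that $A=1$. Set $\alpha_t=0$ from the first time at which $A_t$ would exceed 1. Define
$$f_1(v)=\sqrt{1+\operatorname{rms}(v)^2},\qquad f_2(v)=\operatorname{av}_i\psi(v_i),\qquad\psi(y)=\tfrac12\big(y+\sqrt{1+y^2}-1\big).$$
Both $f_j$ are convex and 1-Lipschitz for $\operatorname{rms}$. Also $\psi(0)=0$ and $\psi(y)\le y_+$.

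Split $f_j(M_t)-f_j(0)$ into its accumulated conditional drift and a martingale. By (N2), the martingale increments have variance proxies $\alpha_t^2/\rho$, which sum to at most $1/\rho$. Apply the maximal inequality for exponential supermartingales. Outside an event of probability $2e^{-2c_0^2\rho}$, the first martingale stays below $2c_0$ and the second stays above $-2c_0$.

By Jensen's inequality, the drift of $f_1$ at step $t$ is at most $\alpha_t^2/2$. Hence $f_1(M_t)\le2$, and $\operatorname{rms}(M_t)^2\le3$ at all times. This gives the second claim. It also shows that at least two thirds of the coordinates always satisfy $|M_t^i|\le3$.

Each coordinate contributes a nonnegative drift to $f_2$, by convexity. By (N1), $\mathbb E(\eta_t^i)^4\le16$ conditionally, so
$$\mathbb E\big[(\eta_t^i)^2\mathbf 1\{|\eta_t^i|\le6\kappa\}\mid\mathcal G_t\big]\ge\frac1{2\kappa^2}.$$
On $[-9\kappa,9\kappa]$ we have $\psi''\ge\frac12(10\kappa)^{-3}$. By Taylor's formula, a coordinate with $|M_{t-1}^i|\le3$ therefore has drift at least $\alpha_t^2/(8000\kappa^5)$. The accumulated drift of $f_2$ is at least $A_t/(12000\kappa^5)$, which is at least $4c_0$ once $A_t\ge1/2$. At such times $f_2(M_t)\ge2c_0$. ∎

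**Lemma IV.6.** Fix $\Gamma\succ0$ and $K\ge2$. With probability at least $1-(CK)^{2d}e^{-c\rho}$, every $t\ge0$ with $\Gamma\preceq V_t\preceq K\Gamma$ is dispersed.

*Proof.* Let $M_t(u)=\sum_{s\le t}\langle u,x_s\rangle\eta_s$, so that $A_t=\|u\|_{V_t}^2$. Take a net of the unit sphere of $\|\cdot\|_\Gamma$ with mesh $c_0/(10\sqrt K)$ and at most $(C\sqrt K)^d$ points. Apply Lemma IV.5 to each net point and each $A\in\{2,4,\dots,2^{\lceil\log_2K\rceil}\}$.

Fix $t$ as in the statement. Each $u$ on the sphere has a net point $u'$ with $\|u-u'\|_{V_t}\le(c_0/10)\|u\|_{V_t}$. Let $F=\sup_{u\ne0}\operatorname{rms}(M_t(u))/\|u\|_{V_t}$. Linearity gives $F\le\sqrt6(1+c_0/10)+Fc_0/10$, so $F\le3$. Consequently,
$$\operatorname{av}_i(M_t^i(u))_+\ge\big[2c_0(1-c_0/10)-3c_0/10\big]\|u\|_{V_t}\ge c_0\|u\|_{V_t}.$$
Both bounds are homogeneous in $u$. Taking $u=V_t^{-1}x$ gives (2). ∎

### B. One greedy round

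Let $X^i$ be the action that agent $i$ would propose after round $t$, and put
$$\omega_t^2=\operatorname{av}_i\min\{1,\|X^i\|_t^2\}.$$

**Lemma IV.7.** If $t$ is dispersed, then for all $x\in\mathcal D$ and all $i$,
$$\nu\|x\|_t\le C\big(\Delta(x)+\Lambda\nu\sqrt d\,\omega_t+B\big), \tag{4}$$
$$\Delta(X^i)\le3\sqrt N\big(\nu\|X^i\|_t+\nu\|x_\star\|_t+B\big), \tag{5}$$
$$\operatorname{av}_i\Delta(X^i)\le C\big(\nu\sqrt d\,\omega_t+\omega_t^2+B\big). \tag{6}$$

*Proof.* Since $X^i$ is greedy, (1) gives
$$\Delta(X^i)+\langle x,\phi_t^i\rangle\le\Delta(x)+\langle X^i,\phi_t^i\rangle+2b_i. \tag{7}$$
By (2), $|\langle z,\phi_t^i\rangle|\le3\sqrt N\nu\|z\|_t$ for all $z$. Also $b_i\le\sqrt NB$. So (7) with $x=x_\star$ proves (5).

Summing the second part of (2) over $x=V_t^{1/2}e_l$ gives $\operatorname{av}_i\|\phi_t^i\|_{V_t}^2\le9\nu^2d$. Now fix $x$. By (2) and the Paley–Zygmund inequality, a fraction at least $c_0^2/36$ of the agents have $\langle x,\phi_t^i\rangle\ge c_0\nu\|x\|_t/2$. By Markov's inequality, for a suitable constant $C_1$, one of these agents also satisfies
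$$\|\phi_t^i\|_{V_t}\le C_1\nu\sqrt d,\qquad b_i\le C_1B,\qquad\min\{1,\|X^i\|_t\}\le C_1\omega_t .$$
For this agent, (7) yields
$$\nu\|x\|_t\le C\big(\Delta(x)+\nu\sqrt d\,\|X^i\|_t+B\big).$$
Since $\|X^i\|_t\le\Lambda\min\{1,\|X^i\|_t\}$, this proves (4).

If $C_1\omega_t\ge1$, then (6) follows from $\Delta\le2$. Otherwise the agent just chosen has $\|X^i\|_t\le C_1\omega_t$, and taking $x=x_\star$ gives $\nu\|x_\star\|_t\le C(\nu\sqrt d\,\omega_t+B)$. Agents with $\|X^i\|_t>1$ contribute at most $2\omega_t^2$ to the average in (6). By (7), (2) and Cauchy–Schwarz, the others contribute at most $3\nu\sqrt d\,\omega_t+3\nu\|x_\star\|_t+2B$. ∎

### C. Proofs of Theorems IV.1 and IV.2

We use two standard facts. The elliptical potential inequality [17] states that
$$\sum_{t=s}^{s'-1}\min\{1,\|x_{t+1}\|_t^2\}\le2\log\frac{\det V_{s'}}{\det V_s}. \tag{8}$$
For $0\le s\le s'\le T$, the right side is at most $2d\log(1+T\Lambda^2)$.

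Next, let $Y_t\in[0,1]$ be adapted, with conditional means $\bar Y_t$. Each of the inequalities
$$\sum\bar Y_t\le2\sum Y_t+2\log\frac1{\delta'},\qquad\sum Y_t\le2\sum\bar Y_t+\log\frac1{\delta'} \tag{9}$$
holds with probability at least $1-\delta'$. This follows from the conditional bounds $\mathbb Ee^{-Y_t}\le e^{-\bar Y_t/2}$ and $\mathbb Ee^{Y_t}\le e^{2\bar Y_t}$.

*Proof of Theorem IV.1.* Since $Cm\le\rho\le N$, each of $d,\ell,\Lambda,\log(3T)$ and $B\sqrt T/\nu$ is at most $Q^C$. The conditional mean of the summand in (8) is $\omega_t^2$. So with probability at least $1-\delta/4$,
$$\sum_{t=0}^{T-1}\omega_t^2\le C\ell. \tag{10}$$

Define the deterministic compact sets
$$\mathcal Z_k=\Big\{\frac{x}{\Delta(x)/\nu+2^{-k/2}}:x\in\mathcal D\Big\}\cup\{x_{1-d},\dots,x_0\}.$$
Choose $z_1,\dots,z_d\in\mathcal Z_k$ with the largest absolute determinant, and let $\Gamma_k=\sum_jz_jz_j^\top$. By Cramer's rule, every $z\in\mathcal Z_k$ has coefficients in $[-1,1]$ in this basis. Hence $\|z\|_{\Gamma_k^{-1}}^2\le d$.

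*Claim.* If (10) holds and the times $0,\dots,t-1$ are dispersed, then (3) holds at time $t$, with an exponent $C_2$ that depends only on $\kappa$.

For $1\le s\le t$, some $s'\in\{0,\dots,s-1\}$ has $\omega_{s'}^2\le C\ell/s$. Apply (4) at $s'$ and use $\|x\|_s\le\|x\|_{s'}$. This gives
$$\|x\|_s\le Q^C\big(\Delta(x)/\nu+(s+1)^{-1/2}\big),\qquad x\in\mathcal D. \tag{11}$$
The bound also holds at $s=0$, because $\|x\|_0\le\Lambda$. Pilot actions have $\|x\|_t\le1$. Thus every $\|z_j\|_t\le Q^C$, and $\operatorname{tr}(V_t^{-1}\Gamma_k)\le Q^C$.

For the other direction, (5), (8) and (11) give
$$\sum_{s=1}^t\frac{\Delta(x_s)^2}{\nu^2}\le27N\sum_{s=0}^{t-1}\Big(\Lambda^2\min\{1,\|x_{s+1}\|_s^2\}+\frac{Q^C}{s+1}+\frac{B^2}{\nu^2}\Big)\le Q^C.$$
Since $t2^{-k}\le2$, it follows that
$$\operatorname{tr}(\Gamma_k^{-1}V_t)\le d\Big(d+\sum_{s=1}^t\big(\Delta(x_s)/\nu+2^{-k/2}\big)^2\Big)\le Q^C .$$
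The two trace bounds prove the claim.

Now apply Lemma IV.6 with $\Gamma=Q^{-C_2}\Gamma_k$ and $K=Q^{2C_2}$, for each $k\le\log_2(T+1)$. The total failure probability is at most $Q^{Cd}e^{-c\rho}\le\delta/4$. Outside this event, (3) at time $t$ implies that $t$ is dispersed. Induction on $t$ completes the proof. ∎

*Proof of Theorem IV.2.* Work on the event just constructed. Let $k_*=\lfloor\log_2T\rfloor$ and $I_k=\{t<T:2^k\le t+1<2^{k+1}\}$. By (3) and (8), with the last term bounded by 1,
$$\sum_{t\in I_k}\min\{1,\|x_{t+1}\|_t^2\}\le Cd\log Q .$$
Apply (9) on $I_k$ with $\delta'=\delta2^{k-k_*}/8$. Outside a further event of probability $\delta/4$, Cauchy–Schwarz gives
$$\sum_{t=0}^{T-1}\omega_t\le C\sum_{k=0}^{k_*}\sqrt{2^k(m+k_*-k)}\le C\sqrt{mT}.$$
By (6) and (10), the conditional means of $\Delta(x_t)$ sum to at most $C(\nu\sqrt{dmT}+\ell+BT)$. Finally, apply (9) to $Y_t=\Delta(x_t)/2$ with $\delta'=\delta/4$. ∎

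These proofs use the mixing scheme only through (1), (N1), (N2) and $\rho\le N$.

### D. Proof of Theorem IV.3

Here the $\eta_t$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma=(N/\rho)P^2$. Therefore
$$1/\rho\le\Sigma_{ii}\le1,\qquad\Sigma\mathbf 1=(N/\rho)\mathbf 1,\qquad\|\Sigma\|\le N/\rho. \tag{12}$$

*Part (a).* The instance has $n$ families of trap actions, each of which is attractive until it has been tried once. Within a family, the proposer chooses an action aligned with its own error. The disappointing result lowers the estimated value of $x_\star$ for agents with correlated errors. An average correlation of $1/\rho$ then suffices to mislead everyone.

**Step 1: the instance.** By hypothesis, $d$ exceeds a large constant and $\rho\le d$. Let $n=\lfloor(d-1)/2\rfloor$ and $k=d-1-n$. Write actions as $(u,z,v)\in\mathbb R^k\times\mathbb R^n\times\mathbb R$, and let $\mu=(0,0,-1)$. Set
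$$\beta=\frac1{100},\qquad\alpha=\frac{\beta}{\nu\sqrt k},\qquad\tau=\nu d^{-5},\qquad\Delta_0=\frac1{2000\rho}.$$
The action set consists of:

- the action $0$ and the optimal action $x_\star=(0,\mathbf 1/(2n),-\Delta_0)$;
- for each $j\le n$, the *positive traps* $(\alpha w,e_j,\frac12+\frac\beta2\|w\|^2)$ with $\|w\|\le3$, and the *negative trap* $(0,-e_j,\frac12)$;
- the pilot actions $(e_l,0,d^{-2})$ for $l\le k$, $\tau(0,e_j,1)$ for $j\le n$, and $(0,0,1)$.

All mean rewards lie in $[-1,1]$, and every action other than $x_\star$ has gap at least $\Delta_0$. Expanding in the pilot basis gives $\Lambda\le C/\tau$.

Let $\eta_{u,l}$ and $\eta_{z,j}$ in $\mathbb R^N$ be the noise vectors of the first two groups of pilot actions. Put $g^i=k^{-1/2}(\eta_{u,l}^i)_{l\le k}$. With probability at least $0.95$, both of the following hold.

- **(E1)** For every agent $i$, $\sum_{s\le n}(\eta_s^i)^2\le4d$.
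- **(E2)** For each $1\le t\le n$, the numbers $0,|\eta_{z,1}^{a(t)}|,\dots,|\eta_{z,n}^{a(t)}|$ are pairwise at least $d^{-4}$ apart.

Indeed, (E1) fails with probability at most $Ne^{-cd}$, by the chi-square tail bound. Since $\Sigma_{ii}\ge1/d$, a density bound shows that (E2) fails with probability at most $Cd^3\cdot d^{-4}\sqrt d$. On (E1), every $\|g^i\|\le2.9$.

**Step 2: the estimates.** Suppose the first $t\le n$ rounds played traps with distinct indices, which we call *used*. Let $w_j$ be the vector chosen at a used index $j$, with $w_j=0$ for a negative trap.

Fix an agent $i$, with error $\phi=(\phi_u,\phi_z,\phi_v)$. Least squares is an orthogonal projection. By (E1), every fitted error $\langle x_s,\phi\rangle$ and every residual $\nu\eta_s^i-\langle x_s,\phi\rangle$ is therefore at most $\zeta=2\nu\sqrt d\le2d^{-5/2}$ in absolute value. In particular, $|\phi_v|\le\zeta$.

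For an unused $j$, the normal equation in coordinate $z_j$ says that the residual of its pilot action vanishes. Hence
$$\phi_{z,j}=d^5\eta_{z,j}^i-\phi_v\qquad(j\text{ unused}). \tag{13}$$

For a used $j$, the same equation bounds the residual of the trap by $\tau\zeta$. The normal equations in the $u$ coordinates then bound the norm of the first $k$ pilot residuals by $3\alpha n\tau\zeta$. These residuals form the vector $\nu\sqrt k\,g^i-\phi_u-d^{-2}\phi_v\mathbf 1$. Thus
$$\Big\|\frac\alpha\beta\phi_u-g^i\Big\|\le\frac{d^{-2}\zeta}{\nu}+\frac{3\alpha n\tau\zeta}{\nu\sqrt k}=O(d^{-3/2}). \tag{14}$$
The fitted error at a played trap is at most $\zeta$, so
$$\phi_{z,j}=-\beta\langle w_j,g^i\rangle+O(d^{-3/2})\qquad(j\text{ used}). \tag{15}$$

**Step 3: the first $n$ rounds.** The agent assigns to $(u,z,v)$ the value
$$\langle u,\phi_u\rangle+\langle z,\phi_z\rangle-v(1-\phi_v).$$
By (14) and (15), every trap with a used index has value at most $0.1+0.1-0.49<0$. Pilot actions have value at most $\zeta$.

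Suppose $t<n$, let $i=a(t+1)$, and put $M=d^5\max_{j\text{ unused}}|\eta_{z,j}^i|\ge d$. By (13), the best trap with unused index $j$ and sign $\pm$ has value within 1 of $\pm d^5\eta_{z,j}^i$. The value of $x_\star$ is at most $M/2+1$.

By (E2) and induction, the proposer in each round $t\le n$ therefore plays a trap. Its index $j_t$ maximizes $|\eta_{z,j}^{a(t)}|$ over unused $j$, and its sign is $S_t=\operatorname{sign}\eta_{z,j_t}^{a(t)}$. If $S_t=+1$, maximizing the quadratic in $w$ gives
$$w_{j_t}=\frac{\alpha\phi_u}{\beta(1-\phi_v)}=g^{a(t)}+O(d^{-3/2}),$$
which lies in the allowed ball. By (15), after round $n$ agent $i$ assigns to $x_\star$ the value
$$\Delta_0-\frac\beta2\langle\bar g,g^i\rangle+O(d^{-3/2}),\qquad\bar g=\frac1n\sum_{t=1}^n\mathbf 1\{S_t=+1\}\,g^{a(t)}. \tag{16}$$

**Step 4: every agent is misled.** Define $(j_t,S_t)$ by the rule above on the whole probability space. Flipping the sign of any vector $\eta_{z,j}$ preserves its law and all indices $j_t$. Hence the $S_t$ are independent fair signs, independent of the proposers. The signs and proposers are jointly independent of the vectors $g^i$.

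Let $p=\frac1n\sum_{t=1}^n\mathbf 1\{S_t=+1\}e_{a(t)}\in\mathbb R^N$. By (12), $(\Sigma p)_i$ is an average of $n$ independent variables that are bounded by 1, have mean $1/(2\rho)$, and have second moment at most $(\Sigma^2)_{ii}/N\le1/\rho$. Bernstein's inequality gives
$$\frac1{4\rho}\le(\Sigma p)_i\le\frac3{4\rho}\qquad\text{for all }i,$$
except with probability $2Ne^{-cn/\rho}$. On this event, $p^\top\Sigma p\le1/\rho$.

Condition on such a $p$. Then
$$\langle\bar g,g^i\rangle=\frac1k\sum_{l=1}^k\langle p,\eta_{u,l}\rangle\,\eta_{u,l}^i$$
is an average of independent products of jointly Gaussian variables. Each product has mean $(\Sigma p)_i$ and sub-exponential norm at most $C/\sqrt\rho$. By the sub-exponential Bernstein inequality [18], $\langle\bar g,g^i\rangle\ge1/(8\rho)$ for all $i$, except with probability $2Ne^{-ck/\rho}$.

Since $d\ge C\rho\log(2N)$, all the events above hold together with probability at least $0.9$. On them, (16) is at most
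$$\frac1{2000\rho}-\frac1{1600\rho}+O(d^{-3/2})<0 .$$
All traps now have negative value. The three kinds of pilot action have values at most $\zeta-d^{-2}$, $\tau(0.1+\zeta-1)$ and $\zeta-1$, which are also negative. So every agent proposes $0$. Playing $0$ changes no estimate, and therefore $x_\star$ is never played. This proves (a).

*Part (b).* Take $\mathcal D=\{0,e_1,\dots,e_d\}$ and $\mu=\nu T^{-1/4}e_1$. Generate in advance the normalized noise vectors for the successive plays of $e_1$, and let $U_n$ be the sum of the first $n$. By (12), $Y_n=\sqrt\rho\operatorname{av}_iU_n^i$ is a standard Gaussian random walk. It is independent of the process $U_n-Y_n\mathbf 1/\sqrt\rho$, whose coordinates have variance at most $n$.

Let $z=\sqrt\rho\,\big(2+\sqrt{2\log(20N)}\big)$. There are at least $c\log T$ independent increments $Y_{2n}-Y_n$ with $n$ a power of two and $2n\le\sqrt T$. Each exceeds $3z\sqrt n$ in absolute value with probability at least $(2N)^{-C\rho}$. When this happens, $|Y_n|>z\sqrt n$ or $|Y_{2n}|>z\sqrt{2n}$. By symmetry, with probability at least $c\min\{1,(2N)^{-C\rho}\log T\}$, some $n\le\sqrt T$ has $Y_n<-z\sqrt n$.

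Condition on $Y$ and take the first such $n$. With probability at least $0.95$, every $U_n^i\le-2\sqrt n$. After $n$ plays of $e_1$, each agent would value it at no more than $\nu(T^{-1/4}-2n^{-1/2})<0$. So $e_1$ is played at most $\sqrt T\le T/2$ times, and every other action has gap $\nu T^{-1/4}$. ∎

### E. Proof of Theorem IV.4

*Part (a).* Take $\mathcal D=\{0\}\cup\{(w,1):\|w\|\le1\}$ and $\mu=-\Delta_0e_d$, with pilot $(e_l,1)$ for $l<d$ and $(0,1)$. Then $\Lambda\le3\sqrt d$. For any $\Delta_0\in(0,1]$, Theorem IV.1 shows that all times are dispersed with probability at least $1/2$.

Let $h(\phi)=\max_{x\in\mathcal D}\langle x,\phi\rangle$. An agent proposes a nonzero action, at cost $\Delta_0$, whenever $h(\phi_t^i)>\Delta_0$. Writing $\phi_d$ for the last coordinate, we have
$$(\phi_d)_+\le h(\phi)\le\sqrt2\,\|\phi\|,\qquad\|\phi\|\le h(\phi)+2|\phi_d| .$$
At a dispersed time, (2) gives $\operatorname{av}_i|\phi_d^i|\le C\operatorname{av}_i(\phi_d^i)_+$. Applying (2) to each coordinate, we obtain
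$$\operatorname{av}_ih(\phi^i)\ge c\operatorname{av}_i\|\phi^i\|\ge c\Big(\sum_l\big(\operatorname{av}_i|\phi_l^i|\big)^2\Big)^{1/2}\ge c\nu\sqrt{\operatorname{tr}V_t^{-1}},$$
and $\operatorname{av}_ih(\phi^i)^2\le18\nu^2\operatorname{tr}V_t^{-1}$. Moreover, $\operatorname{tr}V_t^{-1}\ge d^2/\operatorname{tr}V_t\ge d^2/(4T)$.

By Paley–Zygmund, a constant fraction of the agents have $h(\phi^i)>c'\nu d/\sqrt T$, for a constant $c'\le1$ that does not depend on $\Delta_0$. Choose $\Delta_0=c'\nu d/\sqrt T$ and sum over rounds.

*Part (b).* Assume $\lambda>0$. Let $\Pi$ project onto an eigenspace of $P-J$ whose eigenvalue has modulus $\lambda$. By transitivity, $\Pi$ has constant diagonal. So for a standard Gaussian vector $g$, the vector $f=\sqrt{N/\operatorname{rank}\Pi}\,\Pi g$ has standard normal coordinates that sum to zero.

The expected fraction of agents with $(Pf)_i\ge\lambda$ exceeds $0.15$, and $\mathbb P(\operatorname{rms}(f)>10)\le0.01$. Fix a realization with $\operatorname{rms}(f)\le10$ for which this fraction is at least $0.14$.

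Take $\mathcal D=\{-1,1\}$, $\mu=-\lambda H/10$ and $\theta^i=\mu+Hf_i/10$. The agents just counted have $\bar\theta^i\ge0$. The vectors $x_s\eta_s$ are independent centered Gaussians, so in each round each such agent prefers $+1$ with probability at least $1/2$. That action has gap $\lambda H/5$. ∎

## V. Choice of the Mixing Matrix

**Accurate Consensus.** The accuracy used in [1] satisfies $\|P-J\|\le1/N$, which gives $\rho\le2$. With a fixed matrix of this accuracy, $d\ge C\log(2N)$ and $\nu\le d^{-3}$, Theorem IV.3(a) gives regret at least $T/4000$. Removing optimism therefore requires changing the consensus step as well.

**Plain Gossip on a Cycle.** Let each agent average itself and its two neighbors $q\ge1$ times. Then
$$\rho=\sum_{j=0}^{N-1}\Big(\frac{1+2\cos(2\pi j/N)}3\Big)^{2q}\asymp1+\frac N{\sqrt q}.$$
Up to logarithms, the threshold is at $q\approx(N/d)^2$, well before the mixing time $N^2$. For $q$ up to this size, $\lambda=|\lambda_2|^q$ stays bounded away from zero. By Theorem IV.4(b), heterogeneous agents can then lose a constant multiple of $H$ in every round.

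**Every Connected Graph.** The remedy is to spread the consensus error evenly over all eigenvectors. Put
$$m_H=d\log\big(2N\Lambda(1+H\sqrt T/R)\log 3T\big)+\log(1/\delta),$$
and let $m_0$ be the same expression with $H=0$. The constants below depend only on $R/\sigma$.

**Corollary V.1.** Let Assumptions 1 and 2 hold, and let $W_q$ be as in Lemma III.1. For a sufficiently large constant $C_3$, each bound below holds with probability at least $1-\delta$.

(a) Suppose $\gamma^2=C_3m_H/N\le1$, and take $\varepsilon=\gamma/2$. With $P=(1-\gamma)W_q+\gamma I$,
$$\operatorname{Reg}(T)\le C\Big(Rm_H\sqrt{dT/N}+HT\sqrt{m_H/N}+\ell\Big).$$

(b) Suppose $\gamma^2=C_3m_0/N\le1$, and take $\varepsilon=\gamma/(2+H\sqrt T/R)$. Play each chosen action twice, with reward vectors $r$ and $r'$, and use
$$y=\tfrac12W_q(r+r')+\tfrac\gamma2(r-r').$$
Then, for arbitrary heterogeneity,
$$\operatorname{Reg}(T)\le C\Big(Rm_0\sqrt{dT/N}+\ell\Big).$$

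*Proof.* (a) We have $\|P\|\le1$, and the eigenvalues of $P$ on $\mathbf 1^\perp$ lie in $[\gamma/2,3\gamma/2]$. Hence $\chi\le3$, $\rho\asymp\gamma^2N$ and $B\le3\gamma H/2$. Thus $B\sqrt T/\nu\le3H\sqrt T/R$ and $m\le Cm_H$, with a constant independent of $C_3$. Theorem IV.2 applies.

(b) Equation (1) holds with $\bar\theta^i=\sum_j(W_q)_{ij}\theta^j$, so $B\le\varepsilon H$. The mixed noise is $\tilde P(\xi,\xi')$, where
$$\tilde P=\tfrac12\big[\,W_q+\gamma I,\ \ W_q-\gamma I\,\big],\qquad \tilde P\tilde P^\top=\tfrac12(W_q^2+\gamma^2I).$$
Therefore $\|\tilde P\|\le1$, and all squared row norms lie between $(1/N+\gamma^2)/2$ and $1/N+\gamma^2$.

The vectors $\xi$ and $\xi'$ are conditionally independent. Exposing them one at a time shows that the pair satisfies Assumption 1 with $\sqrt2R$ in place of $R$. So (N1) and (N2) hold with $\rho\asymp\gamma^2N$, $\nu\asymp R\gamma$ and $\kappa\le2R/\sigma$. Finally $B\sqrt T\le C\nu$, so $m\le Cm_0$ and the term $BT$ is absorbed into the leading term. The proof of Theorem IV.2 applies, and playing each action twice costs at most a factor 2. ∎

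## VI. Conclusion

A random proposer can replace optimism when gossip leaves about $d$ independent opinions in the network. We located this threshold up to logarithmic factors for mixing matrices with comparable row norms, and we determined the regret above it. We also gave a scheme that attains the best rate in that range on every connected graph.

Two restrictions remain. Theorem IV.3(a) uses small mixed noise and a polynomially ill-conditioned pilot, and we do not know whether it extends to a barycentric spanner as pilot. Our upper bounds also deteriorate with $\chi$, so the threshold is open for networks in which a few agents are much less well mixed than the rest.
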